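\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PoA}{\operatorname{PoA}}
\newcommand{\R}{\mathbb R}
\newcommand{\Ehat}{\widehat{\mathcal E}}
\newcommand{\Ceq}{C^{\rm eq}}
\newcommand{\Copt}{C^{\rm opt}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}

\title{Exponentially Many Price-of-Anarchy Maxima\\
with a Constant Active Network in BPR Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the local maxima that the demand-dependent Price of Anarchy can have
while the equilibrium active network stays fixed, for one origin--destination
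pair and costs $c_e(x)=a_e+b_ex^d$.  D'Ambrosio showed that a quartic network
can have such a maximum in $[17,24]$.  For every $d\geq2$, every nondegenerate
compact interval of positive demands, and every $n$, we construct a network
with at most $41n+30$ edges and positive rational coefficients in which all
edges carry equilibrium flow throughout the interval, yet the Price of Anarchy
has at least $2^n$ strict local maxima inside it.  For fixed integer $d\geq2$,
an upper bound shows that the largest possible number with $m$ edges is
$2^{\Theta(m)}$.  If the interval may be chosen and inactive edges are allowed,
the lower bound holds for every $d>1$, with the maxima near any prescribed
height between $1$ and the worst-case ratio.  Finally, for $d\geq2$ and any
interval with endpoint ratio below $(d+1)^{1/d}$, such as $[17,24]$ for $d=4$,
curves with a constant active network uniformly approximate every function in
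a $C^3$ neighborhood of a suitable constant.
\end{abstract}

\section{Introduction}

Consider a traffic demand $\mu>0$ made up of infinitesimal users who travel
between two fixed terminals.  Write $\Ceq(\mu)$ for the total cost at Wardrop
equilibrium and $\Copt(\mu)$ for the least possible total cost.  We study the
graph of the Price of Anarchy
\[
 \PoA(\mu)=\frac{\Ceq(\mu)}{\Copt(\mu)}.
\]
The edges that lie on some cheapest path at equilibrium form the \emph{active
network} $\Ehat(\mu)$.  For affine costs, Cominetti, Dose, and Scarsini showed
that PoA has no peak inside an interval on which $\Ehat$ is constant
\cite{CDS}.  Wang, Shao, and Wu proved a corresponding boundary maximum
principle for affine costs and several origin--destination pairs \cite{WSW}.

D'Ambrosio showed that this property fails for quartic BPR costs
\cite{DAmbrosio}.  In that example, all six edges are used throughout
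$[17,24]$, and PoA has an interior maximum, with certified values near
$1.00001$.  The possible number of extrema was left open.  It is known that
the equilibrium support can change exponentially often, even with affine costs
\cite{KW,CDS}.  Those results concern edges that switch on and off, and give no
information about oscillation between two switches.

We show that, for each integer degree $d\geq2$, the largest number of strict
local maxima with $m$ edges and a constant active network is $2^{\Theta(m)}$
(Theorems~\ref{thm:main} and~\ref{thm:upper}).  The lower bound keeps the
requirements met by the example in \cite{DAmbrosio}: coefficients are positive
and rational, and all paths are active on a prescribed interval, which may be
$[17,24]$.  If we allow a short interval and inactive edges, the lower bound
extends to all real $d>1$, and the maxima can have any height up to the
worst-case ratio, to arbitrary accuracy.  For $d\geq2$,
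Theorem~\ref{thm:shape} also produces arbitrary shapes, at small amplitude,
across a whole interval whose endpoint ratio is below $(d+1)^{1/d}$.

Three earlier ideas enter the proof.  Nesting Wheatstone networks so that an
inner network passes through its states twice is the mechanism of Klimm and
Warode \cite{KW}.  Iterating a folding map to create exponentially many
oscillations is classical; see \cite{Telgarsky} for its use in neural
networks.  Tuning PoA by a serial component comes from \cite{DAmbrosio}.  Our
contribution is a fold that never empties an edge, together with a way to
cancel its side effects using a bounded number of edges per level.

\section{Model and optimality conditions}

Fix a real $d>1$ and put $\kappa=(d+1)^{1/d}$.  A network is a finite directed
multigraph with origin $\mathsf s$ and destination $\mathsf t$, each of whose
edges lies on a simple $\mathsf s$--$\mathsf t$ path and has cost
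\[
 c_e(x)=a_e+b_ex^d,\qquad a_e,b_e>0.
\]
The equilibrium loads solve the Beckmann problem \cite{BMW}
\[
 V(\mu)=\min_x\sum_e\Bigl(a_ex_e+\frac{b_e}{d+1}x_e^{d+1}\Bigr)
\]
over nonnegative flows of value $\mu$.  By strict convexity they are unique and
depend continuously on the demand and the coefficients.  The common cost
$\lambda(\mu)$ of the used paths equals $V'(\mu)$
\cite[Proposition~3.1]{CDS}.  The substitution $x=\kappa y$ gives the known
scaling relation \cite{OCW} between equilibrium and optimum, so that
\begin{equation}\label{eq:scaling}
 \Ceq(\mu)=\mu\lambda(\mu),\qquad \Copt(\mu)=V(\kappa\mu)/\kappa .
\end{equation}
The worst-case ratio for degree $d$ is the Pigou bound \cite{Roughgarden}
\[
 \rho_d=\bigl(1-d(d+1)^{-1-1/d}\bigr)^{-1},\qquad \rho_4\approx2.15 .
\]

Following \cite{CDS}, call a demand \emph{regular} if every edge of
$\Ehat(\mu)$ has positive load.  Call it \emph{full} if every edge of the
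network has positive load.  Both conditions are open in the demand and the
coefficients, and $\Ehat$ is constant on any interval of regular demands.  All
networks that we construct are acyclic, so at a full demand all their paths
are shortest.  On an open interval where the set of loaded edges is fixed, the
Beckmann objective on those edges has a positive definite Hessian.  The
implicit function theorem then makes the loads and $\lambda$ real analytic,
with $\lambda'=\sum_ec_e'(x_e)(x_e')^2>0$.  In particular, PoA is analytic near
$\mu$ if $\mu$ and $\kappa\mu$ are regular.

Joining networks in series adds their values of $\Ceq$ and of $\Copt$.
Multiplying all costs by a positive weight multiplies both values by that
weight.  Replacing each $c_e(x)$ by $c_e(x/\omega)$ replaces $\PoA(\mu)$ by
$\PoA(\mu/\omega)$.

\paragraph{Characteristics.}
If $x$ and $y$ are the equilibria at demands $\mu\ne\mu'$, the Wardrop
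conditions give
\[
 0<\sum_e\bigl(c_e(x_e)-c_e(y_e)\bigr)(x_e-y_e)
 \leq\bigl(\lambda(\mu)-\lambda(\mu')\bigr)(\mu-\mu').
\]
Thus $\lambda$ is strictly increasing.  The \emph{characteristic} $\xi_H$ of a
network $H$ is the inverse of $\lambda$, extended by zero below $\lambda(0)$.
It is continuous and nondecreasing on $\R$.  With $m$ edges, some edge carries
at least $\mu/m$, so $\xi_H(v)=O(v^{1/d})$ as $v\to\infty$.  We say that $H$ is
\emph{full at cost $v$} if $\xi_H(v)$ is a full demand.  Joining networks in
parallel adds their characteristics.

When working with characteristics of acyclic networks, we allow arbitrary real
$a_e$.  To see that this is harmless, number the vertices in topological order
and add $L(j-i)$ to the cost of each edge $(i,j)$.  For large $L$ all $a_e$
become positive, and every path cost rises by the same constant.

Let $\omega,\sigma>0$ and $\tau\in\R$.  Replacing $c_e(x)$ by
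$\sigma c_e(x/\omega)$ and adding $\tau$ on the edges leaving the origin
produces the characteristic
\begin{equation}\label{eq:rescale}
 v\longmapsto\omega\,\xi_H\bigl((v-\tau)/\sigma\bigr).
\end{equation}
For fixed $H$ and $\tau>0$ and all small $\sigma$, this characteristic is
realized with positive coefficients: apply the shift above first, and deduct
the resulting $O(\sigma)$ constant from $\tau$.

\paragraph{Positive spanning.}
A set of vectors \emph{positively spans} $\R^5$ if no nonzero linear
functional is nonnegative on it.  By separation, it then generates $\R^5$ as a
convex cone, and so does a finite subset.  That subset still positively spans
after a small perturbation.  By Carath\'eodory's theorem, every $u\in\R^5$ is a
nonnegative combination of linearly independent members of the subset.  Such a
combination has at most five terms, and its weights are $O(|u|)$.

\section{The construction}

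The building block is the bridge $B(F,G,H)$ in Figure~\ref{fig:bridge}, whose
five branches are themselves networks.  Suppose that real numbers $f,g$
satisfy
\begin{equation}\label{eq:balance}
 \xi_F(f)-\xi_G(g)=\xi_H(g-f),\qquad \xi_G(g)>0.
\end{equation}
Send $\xi_F(f)$, $\xi_G(g)$, and $\xi_H(g-f)$ through the respective branches,
each at its own equilibrium.  The potentials $0,f,g,f+g$ at
$\mathsf s,\mathsf u,\mathsf v,\mathsf t$ show that this is the equilibrium of
the bridge at demand $\xi_F(f)+\xi_G(g)$, and that its cost is $f+g$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[
  vertex/.style={circle,draw,inner sep=1.5pt,minimum size=7mm},
  edge/.style={-{Latex[length=2mm]},thick}]
  \node[vertex] (s) at (0,0) {$\mathsf s$};
  \node[vertex] (u) at (2.6,1.1) {$\mathsf u$};
  \node[vertex] (v) at (2.6,-1.1) {$\mathsf v$};
  \node[vertex] (t) at (5.2,0) {$\mathsf t$};
  \draw[edge] (s) -- node[above left] {$F$} (u);
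  \draw[edge] (u) -- node[above right] {$G$} (t);
  \draw[edge] (s) -- node[below left] {$G$} (v);
  \draw[edge] (v) -- node[below right] {$F$} (t);
  \draw[edge] (u) -- node[right] {$H$} (v);
\end{tikzpicture}
\caption{The bridge $B(F,G,H)$.}
\label{fig:bridge}
\end{figure}

\begin{theorem}\label{thm:main}
Let $n\geq1$.  In each of the following cases there is an acyclic network with
at most $41n+30$ edges and positive rational coefficients whose PoA has at
least $2^n$ strict local maxima in the interior of an interval $I$.
\begin{enumerate}
\item[(a)] For $d\geq2$, any interval $I=[\mu_-,\mu_+]$ with $0<\mu_-<\mu_+$
may be prescribed, and every demand in $I$ is full.
\item[(b)] For $d>1$, any $r\in(1,\rho_d)$ and $\varepsilon>0$ may be
prescribed.  The construction supplies $I$, the active network is constant on
$I$, and $|\PoA-r|<\varepsilon$ on $I$.
\end{enumerate}
\end{theorem}

We first place the oscillations in a characteristic, up to a polynomial of
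degree four.  We then find small serial networks that cancel this polynomial,
and finally read off the oscillations in PoA.

\subsection{Doubling with constant Wardrop support}

A \emph{module} is an acyclic network, with real $a_e$, that is full at every
cost $v\geq-1$.  By openness it is also full at every cost $v\geq-1-\epsilon$
for some $\epsilon>0$.  Let $\Pi_k$ denote the polynomials of degree at most
$k$, and let $\cS_m$ be the closure in $C[-1,1]$ of
\[
 \{\xi_H+Q:\ H\text{ is a module with at most $m$ edges},\ Q\in\Pi_4\}.
\]
Parallel composition gives $\cS_m+\cS_{m'}\subseteq\cS_{m+m'}$.  Letting
$\omega\to0$ in \eqref{eq:rescale} gives $\Pi_4\subseteq\cS_1$.  Define a
bounded linear operator on $C[-1,1]$ by
\[
 (\cF\phi)(s)=4s\,\phi(2s^2-1).
\]

\begin{lemma}[Folding]\label{lem:fold}
If $H$ is a module with $m$ edges, then $\cF\xi_H\in\cS_{m+6}$.
\end{lemma}

\begin{proof}
Let $G$ consist of two parallel edges with costs $x^d$ and $1+x^d$, and let $F$
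be one edge with cost $bx^d$.  For $g>1$, the network $G$ is full at cost $g$.
Put $S_j=g^{1/d-j}+(g-1)^{1/d-j}$.  The cost of $F$ at the flow $\xi_G(g)=S_0$
is $\psi(g)=bS_0^d$, and the Cauchy--Schwarz inequality gives
\[
 \psi''=b\,\frac{d-1}{d}\,S_0^{d-2}\bigl(S_1^2-S_0S_2\bigr)<0.
\]
Choose $b$ so that $\psi'(2)=1$.  Then $2^db=\psi'(\infty)<1$.

In the variables $v=f+g$ and $w=g-f$, the middle flow and the total demand are
\[
 Z(v,w)=\xi_F\Bigl(\frac{v-w}2\Bigr)-\xi_G\Bigl(\frac{v+w}2\Bigr),\qquad
 M(v,w)=\xi_F\Bigl(\frac{v-w}2\Bigr)+\xi_G\Bigl(\frac{v+w}2\Bigr).
\]
The function $Z$ is strictly decreasing in $w$ where $v+w>0$.  The curve
$v=g+\psi(g)$, $w=g-\psi(g)$, $g>1$, is the graph of an analytic function $w_0$
with $Z(v,w_0(v))=0$.  By concavity of $\psi$, this function attains its global
minimum at the point $(v_*,w_*)$ given by $g=2$, and
\[
 w_0(v)=w_*+\beta(v-v_*)^2+O(|v-v_*|^3),\qquad\beta>0.
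\]
For small $\eta>0$, take as middle branch the rescaled copy of $H$ with
characteristic
\[
 \xi^\eta(w)=\eta^3\,\xi_H\Bigl(\frac{2(w-w_*)}{\beta\eta^2}-1\Bigr).
\]
The bridge has $m+6$ edges.  In the estimates below, $H$ is fixed and
$\eta\to0$.

We first show that the bridge is full at every cost $v\geq v_*-\eta$.  Put
$w_1=w_*-\epsilon\beta\eta^2/2$, so that the middle branch is full at every
cost $w\geq w_1$.  We have $Z(v,w_*)\geq0$ because $w_*\leq w_0(v)$.  Also
$Z(v,w_*)\to\infty$ as $v\to\infty$, because $b^{-1/d}>2$.  Hence
$Z(v,w_1)\geq1$ for all $v$ beyond some $v_1$ that does not depend on $\eta$.
For $v_*-\eta\leq v\leq v_1$,
\[
 Z(v,w_1)\geq\xi_G\Bigl(\frac{v+w_*}2\Bigr)-\xi_G\Bigl(\frac{v+w_1}2\Bigr)
 \geq c\eta^2
\]
with a constant $c>0$.  Since $\xi^\eta(w_1)=O(\eta^3)$, the equation
$Z(v,w)=\xi^\eta(w)$ has a root $w\in(w_1,w_0(v)]$ for every $v\geq v_*-\eta$.
At this root $g=(v+w)/2\geq2-O(\eta)>1$.  Thus \eqref{eq:balance} holds and all
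five branches are full.

Now let $v=v_*+\eta s$ with $|s|\leq1$, and let $z=\xi^\eta(w)$ be the middle
flow.  From $w\leq w_0(v)$ we get $z=O(\eta^3)$.  Near $(v_*,w_*)$ the
functions $Z$ and $M$ are analytic and $Z_w<0$, so $w-w_0(v)=O(\eta^3)$.
Therefore, uniformly in $s$,
\[
 z=\eta^3\bigl(\xi_H(2s^2-1)+o(1)\bigr).
\]
On the graph of $w_0$ we have $M_w=-Z_v=Z_ww_0'$.  Expanding $Z$ and $M$ to
first order in $w$ about $w_0(v)$ gives
\[
 M(v,w)=M(v,w_0(v))+w_0'(v)z+O(\eta^6)
 =M(v,w_0(v))+\tfrac12\beta\eta^4\bigl(\cF\xi_H(s)+o(1)\bigr).
\]
The term $M(v,w_0(v))$ is a fixed analytic function of $v$, so it differs by
$O(\eta^5)$ from a polynomial of degree at most four in $s$.  Rescale the
bridge by \eqref{eq:rescale} so that $s$ becomes its cost and its demand is
divided by $\beta\eta^4/2$.  The result is a module, and its characteristic
converges to $\cF\xi_H$ modulo $\Pi_4$.
\end{proof}

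The operator $\cF$ maps $\Pi_4$ into $\Pi_9$, so folding raises the degree of
the polynomial error.  The next lemma lowers it again at a fixed cost in edges.

\begin{lemma}[Cancellation]\label{lem:poly}
$\Pi_9\subseteq\cS_{35}$.
\end{lemma}

\begin{proof}
Consider the acyclic networks with at most seven edges that are full at every
cost $v\geq0$.  We claim that their vectors
$(\xi^{(5)}(0),\dots,\xi^{(9)}(0))$ positively span $\R^5$.  Otherwise they all
satisfy an inequality $\sum_{j=5}^k\gamma_j\xi^{(j)}(0)\geq0$ with
$5\leq k\leq9$ and $\gamma_k\ne0$.  Let $H$ be a module with at most seven
edges and let $|v_0|<1$.  Applying the inequality to $\xi_H(v_0+\sigma v)$ and
letting $\sigma\to\infty$ gives $\gamma_k\xi_H^{(k)}(v_0)\geq0$.

It follows that $\gamma_k\phi^{(k)}$ is a nonnegative distribution on $(-1,1)$
for every $\phi\in\cS_7$.  Such a distribution is a locally finite measure, so
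$\phi$ is of class $C^{k-2}$, and hence of class $C^3$.  On the other hand, for
$\epsilon>0$ a single edge with characteristic $(v+1+\epsilon)_+^{1/d}$ is a
module.  Lemma~\ref{lem:fold} and the limit $\epsilon\to0$ put
$4s(2s^2)^{1/d}$ in $\cS_7$.  This function is not $C^3$ at zero, because it is
odd and homogeneous of degree $1+2/d\in(1,3)$.  The claim follows.

Fix a finite positively spanning family, and let $P\in\Pi_9\setminus\Pi_4$.
For small $\eta$, take a combination $\xi$ of at most five characteristics from
the family, with positive weights $O(\eta^{-9})$, whose derivatives of orders
$5,\dots,9$ at zero agree with those of $P(v/\eta)$.  By Taylor's theorem,
$\xi(\eta s)-P(s)$ is within $O(\eta^{-9}\eta^{10})$ of $\Pi_4$ on $[-1,1]$.
Each network in the family is full at all costs $v\geq-\eta$ once $\eta$ is
small.  So $\xi(\eta s)$ is the characteristic of a module with at most $35$
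edges.
\end{proof}

Let $T_K$ be the Chebyshev polynomial, $T_K(\cos t)=\cos Kt$.

\begin{proposition}\label{prop:cheb}
If $n\geq0$ and $K=2^{n+2}$, then $T_K'\in\cS_{41n+1}$.
\end{proposition}

\begin{proof}
For a module $H$ with at most $m$ edges and $Q\in\Pi_4$, the two lemmas give
$\cF(\xi_H+Q)\in\cS_{m+6}+\cS_{35}$.  By continuity,
$\cF\cS_m\subseteq\cS_{m+41}$.  Differentiating $T_{2K}(s)=T_K(2s^2-1)$ gives
$\cF T_K'=T_{2K}'$.  Induction from $T_4'\in\Pi_4\subseteq\cS_1$ completes the
proof.
\end{proof}

\subsection{Serial corrections}

From now on, put $A=d+3$ and let $F$ and $G$ be single edges with costs
$1+2(2x)^d$ and $1+A+(2x)^d$.  If the middle branch of $B(F,G,H)$ carries $z$,
these edges carry $(\mu+z)/2$ and $(\mu-z)/2$.  Condition \eqref{eq:balance}
becomes
\begin{equation}\label{eq:middle}
 z=\xi_H(\Omega(\mu,z)),\qquad \Omega(\mu,z)=A+(\mu-z)^d-2(\mu+z)^d .
\end{equation}
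For $0\leq z\leq\mu$, the function $\Omega$ is at most $A$ and decreases in
$z$.  So \eqref{eq:middle} has a unique root in $[0,\mu)$ whenever
$\xi_H(A)<\mu$.  The equilibrium cost is then
\begin{equation}\label{eq:cost}
 \lambda=A+2+2(\mu+z)^d+(\mu-z)^d=\lambda_0(\mu)+d\mu^{d-1}z+O(z^2),
\end{equation}
where $\lambda_0(\mu)=A+2+3\mu^d$.  If the middle branch is unused at demand
$\kappa\mu$, then \eqref{eq:scaling} gives $\Copt(\mu)=\mu\lambda_0(\mu)$.

For $1<\alpha<d+2$ and small $\theta>0$, let $B_{\alpha,\theta}$ be the
five-edge bridge whose middle edge has cost $A-\alpha+(z/\theta)^d$.  Then
\begin{equation}\label{eq:plain}
 z=\theta\bigl(\alpha+(\mu-z)^d-2(\mu+z)^d\bigr)_+^{1/d}.
\end{equation}
A demand $\mu>\theta\alpha^{1/d}$ is full if $\mu^d<\alpha$.  It is regular,
with the middle edge inactive, if $\mu^d>\alpha$.  Away from $\mu^d=\alpha$,
the solution of \eqref{eq:plain} is analytic in $(\mu,\alpha,\theta)$ near
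$\theta=0$.  Substituting it into the Beckmann objective gives
\[
 V(\mu)=\int_0^\mu\lambda_0-\frac{d\,\theta}{d+1}(\alpha-\mu^d)_+^{1+1/d}
 +O(\theta^2).
\]
By \eqref{eq:scaling}, $\Ceq-\Copt=\theta h_\alpha+O(\theta^2)$, where
\begin{equation}\label{eq:h}
 h_\alpha(\mu)=d\mu^d(\alpha-\mu^d)_+^{1/d}
 +\frac{d}{(d+1)\kappa}\bigl(\alpha-(d+1)\mu^d\bigr)_+^{1+1/d}.
\end{equation}
This expansion holds with all $\mu$-derivatives, locally uniformly for $\mu>0$
such that $\alpha\notin\{\mu^d,(d+1)\mu^d\}$.

For a height $r$, write
\[
 D=\Ceq-r\,\Copt .
\]
This function has the sign of $\PoA-r$ and is additive in series.  If $1$ and
$\kappa$ are regular, call $(D(1),D'(1),\dots,D^{(4)}(1))$ the \emph{jet} of the
network.

\begin{lemma}\label{lem:jets}
Consider acyclic networks with at most five edges and positive coefficients for
which $1$ and $\kappa$ are regular.
\begin{enumerate}
\item[(a)] Let $d\geq2$ and $0<\mu_1<1$.  For some $r>1$, the jets of those
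networks that are full on $[\mu_1,1]$ positively span $\R^5$.
\item[(b)] Let $d>1$.  For every $r\in(1,\rho_d)$, the jets of all these
networks positively span $\R^5$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write a nonzero functional as $\ell(h)=\sum_{j=0}^k\gamma_jh^{(j)}(1)$, with
$k\leq4$, $\gamma_k\ne0$, and $\gamma_j=0$ for $j>k$.  The symbols $C_j$ denote
positive constants that may change between formulas.

(a) Suppose that $\ell$ is nonnegative on the function $-\mu$ and on every
$h_\alpha$ with $\alpha\ne d+1$.  Since $h_\alpha(1)>0$, we have $k\geq1$.  By
\eqref{eq:h},
\begin{align*}
 h_\alpha^{(j)}(1)&\sim-C_j(\alpha-1)^{1/d-j}
 &&\text{as }\alpha\downarrow1,\text{ for }j\geq1,\\
 h_\alpha^{(j)}(1)&\sim C_j(\alpha-d-1)^{1+1/d-j}
 &&\text{as }\alpha\downarrow d+1,\text{ for }j\geq2,
\end{align*}
and the derivatives of lower order stay bounded.  The first limit forces
$\gamma_k<0$.  If $k\geq2$, the second forces $\gamma_k>0$.  Thus $k=1$, and we
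may take $\gamma_1=-1$.  Now $\ell(-\mu)\geq0$ gives $\gamma_0\leq1$, so
$h_\alpha'(1)\leq h_\alpha(1)$.  But for $\alpha<d+1$,
\begin{equation}\label{eq:slope}
 \frac{h_\alpha'(1)}{h_\alpha(1)}=d-\frac1{\alpha-1},
\end{equation}
which exceeds $1$ at $\alpha=5/2$.  This is a contradiction.

Hence the derivative vectors of finitely many of these functions positively
span $\R^5$.  The function $D/\theta$ of $B_{\alpha,\theta}$ approximates
$h_\alpha$ in $C^4$ near $1$ if we take first $\theta$ and then $r-1$ small.
For small $\theta$ this bridge is full on $[\mu_1,1]$.  A single edge with cost
$1+\epsilon x^d$ has $D/(r-1)=-\mu-\epsilon\mu^{d+1}$, which approximates
$-\mu$.  Stability of positive spanning proves (a).

(b) Suppose that $\ell(D)\geq0$ for all the networks considered.  Let
$\mu_c\in\{1,\kappa\}$, and take $B_{\alpha,\theta}$ with $\alpha=\mu_c^d+\eta$
and $\theta=\eta^{3/2-1/d}$.  In the variables $\mu=\mu_c+\eta s$ and
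$z=\eta^{3/2}\zeta$, equation \eqref{eq:plain} reads
\[
 \zeta^d=1-d\mu_c^{d-1}s+O(\sqrt\eta),
\]
with right side analytic in $(s,\zeta,\sqrt\eta)$ near $(0,1,0)$.  As
$\eta\to0$, the solution therefore converges to $(1-d\mu_c^{d-1}s)^{1/d}$ near
$s=0$, with all derivatives.  By \eqref{eq:cost},
\[
 \lambda^{(j)}(\mu_c)=\lambda_0^{(j)}(\mu_c)-(C_j+o(1))\eta^{3/2-j}
 \qquad(j\geq1).
\]
The values of $\lambda$ and $V$ stay bounded.  So does each derivative of
$\lambda$ at the other point of $\{1,\kappa\}$, by analyticity in
$(\mu,\alpha,\theta)$.  From \eqref{eq:scaling},
\[
 D^{(j)}(1)=\lambda^{(j)}(1)+j\lambda^{(j-1)}(1)
 -r\kappa^{j-1}\lambda^{(j-1)}(\kappa)\qquad(j\geq1).
\]
The choice $\mu_c=1$ forces $\gamma_k<0$ if $k\geq2$.  The choice
$\mu_c=\kappa$ forces $\gamma_k>0$ if $k\geq3$.  Thus $k\leq2$ and
$\gamma_2\leq0$.

Next take two parallel edges with costs $x^d$ and $\tau\in(0,d+1)$.  Near
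$\mu=1$,
\[
 \Ceq=\mu\min\{\mu^d,\tau\},\qquad
 \Copt=\tau\mu-\frac{d\,\tau}{d+1}\Bigl(\frac{\tau}{d+1}\Bigr)^{1/d}.
\]
For $\tau\ne1$, the implicit function theorem shows that the jet is the limit
of the jets for the costs $\epsilon+x^d$ and $\tau+\epsilon x^d$.  Hence
$\ell(D)\geq0$ here as well.  The value $\PoA(1)$ is continuous in $\tau$,
equals $\rho_d$ at $\tau=1$, and tends to $1$ at both ends of $(0,d+1)$.  It
therefore equals $r$ at some $\tau_-<1$ and at some $\tau_+>1$.  The
corresponding vectors $(D(1),D'(1),D''(1))$ are
\[
 \bigl(0,\,(1-r)\tau_-,\,0\bigr),\qquad
 \bigl(0,\,d+1-r\tau_+,\,d(d+1)\bigr).
\]
The first gives $\gamma_1\leq0$.  In the second, $d+1-r\tau_+>0$, because
$1=r\,\Copt(1)>r\tau_+/(d+1)$.  It follows that $\gamma_1=\gamma_2=0$.  Finally,
$D(1)$ takes both signs as $\tau$ varies, so $\gamma_0=0$.  This contradicts
$\ell\ne0$.
\end{proof}

\subsection{PoA comparisons}

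We now prove Theorem~\ref{thm:main}.  In case (a), put $\mu_1=\mu_-/\mu_+$ and
take $r$ from Lemma~\ref{lem:jets}(a).  In case (b), use the given $r$ and put
$\mu_1=1/2$.  In either case, fix a finite family of networks from the
corresponding part of Lemma~\ref{lem:jets} whose jets positively span $\R^5$.

Let $K=2^{n+2}$.  The polynomial $T_K'$ has $K-1$ simple zeros in $(-1,1)$, so
it alternates strictly in sign at some points $s_1<\dots<s_K$ of that interval.
Proposition~\ref{prop:cheb} supplies a module $H$ with at most $41n+1$ edges
and a polynomial $Q\in\Pi_4$ such that $\xi_H+Q$ also alternates strictly at
these points.  Fix $H$ and $Q$.

For small $\eta>0$, put $J=[1-\eta,1+\eta]$.  Form the bridge of
\eqref{eq:middle} whose middle branch is the rescaled copy of $H$ with
characteristic
\[
 \xi^\eta(w)=\eta^2\,\xi_H\Bigl(\frac{w-A+1}{d\eta}\Bigr).
\]
As noted after \eqref{eq:rescale}, its coefficients can be taken positive.
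Since $\xi^\eta(A)=O(\eta^{2-1/d})$, equation \eqref{eq:middle} describes the
equilibrium for all $\mu\geq\mu_1$, and the four outer edges are loaded.

This bridge is full on $[\mu_1,1+\eta]$.  Indeed, let $H$ be full at all costs
$v\geq-1-\epsilon$, and suppose that $\Omega(\mu,z)<A-1-(1+\epsilon)d\eta$ at a
demand in that interval.  Then $z=O(\eta^2)$, whence
\[
 \Omega(\mu,z)=A-\mu^d+O(\eta^2)\geq A-1-d\eta-O(\eta^2),
\]
a contradiction for small $\eta$.  On $\kappa J$, in contrast,
$\Omega(\mu,0)=A-1-d+O(\eta)$.  The argument of $\xi_H$ then tends to
$-\infty$, so the middle branch is inactive and these demands are regular.

For $\mu=1-\eta s\in J$, we have $z\leq\xi^\eta(\Omega(\mu,0))=O(\eta^2)$.  Thus
$\Omega(\mu,z)=A-1+d\eta s+O(\eta^2)$ and $z=\eta^2(\xi_H(s)+o(1))$.  By
\eqref{eq:cost}, the bridge contributes
\[
 (1-r)\mu\lambda_0(\mu)+d\eta^2\bigl(\xi_H(s)+o(1)\bigr)
\]
to $D$.  Define
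\[
 P_\eta(\mu)=(r-1)\mu\lambda_0(\mu)+d\eta^2Q\Bigl(\frac{1-\mu}{\eta}\Bigr).
\]
Its derivatives of orders $0,\dots,4$ at $1$ are $O(\eta^{-2})$, and its fifth
derivative is bounded on $J$.  Attach in series at most five networks of the
fixed family, with cost weights $O(\eta^{-2})$, whose weighted jets sum to
those five derivatives.  By Taylor's theorem they contribute
$P_\eta+O(\eta^3)$ to $D$ on $J$.  The complete network therefore satisfies,
uniformly for $|s|\leq1$,
\begin{equation}\label{eq:final}
 D(1-\eta s)=d\eta^2\bigl(\xi_H(s)+Q(s)+o(1)\bigr).
\end{equation}
It has at most $(41n+1)+4+25=41n+30$ edges.

For small $\eta$, all demands in $J\cup\kappa J$ are regular, and
\eqref{eq:final} shows that $\PoA-r$ alternates strictly in sign at $K$ points
of $J$.  Since $\Copt\geq\mu\lambda_0(\mu)$ on $J$, we also have
$\PoA-r=O(\eta^2)$ there.  In case (b), take $I=J$.  In case (a), the network is
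full on $[\mu_1,1+\eta]$.  Multiply all flows by $\mu_+/(1+\eta)$.  The network
is then full on $[\mu_-,\mu_+]$, and for small $\eta$ this interval contains
the image of $J$, which we again call $J$.

Fullness and regularity on compact sets, the strict signs, and the bound
$|\PoA-r|<\varepsilon$ all survive a small change of the coefficients.  We may
therefore make the coefficients rational.  Among the $K$ alternating values of
$\PoA-r$, at least $K/2-1\geq2^n$ are positive and lie between two negative
ones.  Each gives a different interior local maximum.  These maxima are strict
because PoA is analytic and nonconstant on $J$.  This completes the proof of
Theorem~\ref{thm:main}.

\section{A bypass mechanism}

The maxima constructed above lie in a short subinterval.  A second mechanism
controls PoA across a whole interval.  It uses bypass edges that the optimum
needs but the equilibrium ignores.  Since $24/17<5^{1/4}$, the next theorem
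applies to quartic costs on $[17,24]$.

\begin{theorem}\label{thm:shape}
Let $d\geq2$ and $I=[\mu_-,\mu_+]$, where $0<\mu_-<\mu_+<\kappa\mu_-$.  There
are $r>1$ and $\delta>0$ with the following property.  Every $q\in C^3(I)$ with
$\|q-r\|_{C^3}<\delta$ is a uniform limit on $I$ of PoA functions of networks
with positive rational coefficients, each having a constant active network on
$I$.
\end{theorem}

\begin{proof}
Rescale flows so that $1<\mu_-<\mu_+<\kappa$, and put $I'=[1,\mu_+]$.  Choose
$\alpha$ with $\max\{\mu_+^d,2\}<\alpha<d+1$.  The operator
\[
 \cL h=\mu^2h''-(d+1)\mu h'+(d+1)h
\]
annihilates $\mu$ and $\mu^{d+1}$.  On $I'$ the second term of \eqref{eq:h}
vanishes, and differentiation gives
\[
 -\cL h_\alpha=d(d-1)\alpha^2\mu^d(\alpha-\mu^d)^{1/d-2}.
\]
This function and its derivative are positive.  Using also \eqref{eq:slope},
fix $\theta$ so small that $B_{\alpha,\theta}$ is full on $I'$ and its gap
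$\Delta=\Ceq-\Copt$ satisfies
\[
 \cL\Delta<0,\qquad(\cL\Delta)'<0\quad\text{on }I',\qquad
 \Delta(1)<\Delta'(1)<(d+1)\Delta(1).
\]
This bridge has $\Copt=\mu\lambda_0$ on $I'$.  Let $P=a\mu+b\mu^{d+1}$ have the
same value and slope as $\Delta$ at $1$.  The last two inequalities give
$a,b>0$.

For $t\in I'$, consider an edge with cost $x^d$ and a parallel bypass with
constant cost $(d+1)t^d$.  The bypass is inactive on $I'$.  There the pair has
$\Ceq=\mu^{d+1}$ and $\Copt=\mu^{d+1}-R_t$, where $R_t=0$ for $\mu\leq t$ and
\[
 R_t(\mu)=\mu^{d+1}-(d+1)t^d\mu+d\,t^{d+1}\qquad(\mu\geq t).
\]
The function $R_t$ is $C^1$, and $\cL R_t=d(d+1)t^{d+1}$ for $\mu>t$.  Suppose
that $R\in C^3(I')$ satisfies
\begin{equation}\label{eq:mixture}
 R(1)=R'(1)=0,\qquad \cL R(1)>0,\qquad(\cL R)'>0\quad\text{on }I'.
\end{equation}
Let $\nu$ be the positive measure on $I'$ such that $d(d+1)t^{d+1}\nu$ has an
atom $\cL R(1)$ at $1$ and density $(\cL R)'$ elsewhere.  Then
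$R=\int R_t\,\mathrm d\nu(t)$, since both sides solve the same linear initial
value problem.

For $r>1$ and a positive function $q\in C^3(I')$ that equals $r$ near $1$, put
\[
 E=\Delta+\frac{P}{r-1},\qquad R=E-\frac Eq-\Delta .
\]
If $q\equiv r$, then $R=(P-\Delta)/r$.  In that case \eqref{eq:mixture} holds,
and the mass $|\nu|$ stays bounded as $r\downarrow1$.  Fix $r$ so close to $1$
that
\begin{equation}\label{eq:common}
 \frac{P}{r-1}-\mu\lambda_0(\mu)-|\nu|\mu^{d+1}
\end{equation}
has positive coefficients of $\mu$ and $\mu^{d+1}$.  This positivity and
\eqref{eq:mixture} persist for all such $q$ close to $r$ in $C^3(I')$.  If
$\delta$ is small, every $q$ in the statement extends to a function of this
kind: to the left of $\mu_-$, multiply the cubic Taylor polynomial of $q-r$ at
$\mu_-$ by a fixed cutoff.

Approximate $\nu$ weakly by finitely supported measures of the same mass.  Join
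in series $B_{\alpha,\theta}$, one bypassed edge for each atom with its costs
weighted by that atom, and one edge whose social cost is \eqref{eq:common}.  On
$I$, these networks have $\Ceq=E$, while $\Copt$ converges uniformly to
$E-\Delta-R=E/q$.  Hence PoA converges uniformly to $q$.  A further small
perturbation makes all coefficients positive and rational, leaving the bypasses
inactive and all other edges loaded on $I$.
\end{proof}

\section{An upper bound}

The exponential growth in Theorem~\ref{thm:main} is optimal for integer
degrees, even if the active network is allowed to change.

\begin{theorem}\label{thm:upper}
Let $d\geq2$ be an integer.  In a network with $m$ edges, PoA has at most
$3\cdot2^m(4d+7)^{8m+5}$ strict local extrema on $(0,\infty)$.
\end{theorem}

\begin{proof}
We use Milnor's bound \cite{Milnor}: the common zero set in $\R^N$ of
polynomials of degree at most $k$ has at most $k(2k-1)^{N-1}$ connected
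components.

For a vertex potential $\pi$ and an edge $e=(i,j)$, write
$\nabla_e\pi=\pi_j-\pi_i$ and $\nabla\pi=\pi_{\mathsf t}-\pi_{\mathsf s}$.  Fix
a set $S$ of edges, and consider the following polynomial equations.  Here a
flow is required only to satisfy the conservation equations.
\begin{enumerate}
\item[(i)] We have $\mu p_0^2=1$, and $x$ is a flow of value $\mu$ that
vanishes outside $S$.  For $e\in S$, $x_ep_e^2=1$ and $\nabla_e\pi=c_e(x_e)$.
For $e\notin S$, $a_e-\nabla_e\pi=p_e^2$.
\item[(ii)] The numbers $y_e^2$ form a flow of value $\mu$.  For every $e$,
$a_e+(d+1)b_ey_e^{2d}-\nabla_e\tilde\pi=\sigma_e^2$ and $y_e\sigma_e=0$.
\item[(iii)] The vector $u$ is a flow of value $1$ that vanishes outside $S$,
and $\nabla_e\dot\pi=c_e'(x_e)u_e$ for $e\in S$.
\item[(iv)] $(\nabla\pi+\mu\nabla\dot\pi)\sum_e(a_ey_e^2+b_ey_e^{2d+2})
=\mu\,\nabla\pi\,\nabla\tilde\pi$.
\end{enumerate}
There are at most $m+1$ vertices, so the unknowns
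$\mu,p_0,x,p,y,\sigma,u,\pi,\tilde\pi,\dot\pi$ number at most $8m+5$.  All
degrees are at most $2d+4$.  Let $U_S$ be the set of $\mu$ for which (i) is
solvable, and let $Z_S\subseteq U_S$ be the set for which (i)--(iv) are
solvable.  Projection cannot increase the number of components, so each of
these sets has at most $\Lambda=(4d+7)^{8m+5}$ components.

System (i) states that $x$ is the equilibrium and has support $S$, and it gives
$\nabla\pi=\lambda$.  System (ii) states that $(y_e^2)$ is the equilibrium for
the marginal costs, that is, the optimum, and it gives
$\nabla\tilde\pi=(\Copt)'$.  In the interior of $U_S$, differentiating (i)
yields a solution of (iii) with $\nabla\dot\pi=\lambda'$.  Any two solutions of
(iii), with flows $u$ and $\bar u$, have the same value of $\nabla\dot\pi$,
namely $\sum_{e\in S}c_e'(x_e)u_e\bar u_e$.  Thus an interior point of $U_S$
lies in $Z_S$ exactly when $\PoA'$ vanishes there.

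A strict local extremum in the interior of $U_S$ is consequently a one-point
component of $Z_S$; otherwise PoA would be constant on one side of it.  At most
$2\Lambda$ points of $U_S$ are not interior.  So $U_S$ contains at most
$3\Lambda$ strict local extrema, and the $2^m$ sets $U_S$ cover $(0,\infty)$.
\end{proof}

\section{Verification and scope}

No step above relies on a computer calculation.  The networks of
Theorem~\ref{thm:main} are built from the inside out, and each small parameter
is chosen after the enclosed module has been fixed.  This order is what keeps
the number of edges independent of the accuracy required.  It gives no bound on
the bit length of the coefficients.  Parallel edges can be removed by
subdivision, which at most doubles the number of edges.

For integer $d\geq2$, Theorems~\ref{thm:main} and~\ref{thm:upper} settle the
question in \cite{DAmbrosio} about the number of extrema, up to the constant in
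the exponent.  We have not optimized that constant.  Theorem~\ref{thm:main}(b)
controls the height of the maxima, but their depth may be very small, and we do
not claim that arbitrary heights are compatible with full support on a
prescribed interval.  In Theorem~\ref{thm:shape}, the constants $r$ and
$\delta$ depend on $d$ and $I$, and the number of bypasses depends on the
accuracy.  The greatest possible depth of a maximum under a constant active
network remains undetermined.

\end{document}
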